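# Minimax Rates of Stochastic Convex Optimization from Aggregated Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many federated learning systems, the server observes only the sum of the messages of its $K$ clients. The sum may be formed by a wireless channel or, modulo an integer, by secure aggregation. For stochastic convex optimization over the Gaussian multiple access channel, the known lower and upper bounds differ by a factor that grows with $K$. We determine the minimax rate up to absolute constants, for all dimensions, numbers of clients, bandwidths and signal-to-noise ratios $S$, once the number of rounds is large enough. One channel use is worth $\min\{S,\,1+\log(1+S)/\log(K+1)\}$ coordinates of the averaged gradient, which can be far fewer than the channel capacity suggests. Uncoded aggregation is therefore order-optimal whenever $S$ is at most polynomial in $K$. For modular aggregation in dimension $d$, matching the unconstrained rate takes $\Theta(d\log K)$ bits per message, although $O(d)$ bits suffice when messages are received separately. Both lower bounds follow from one inequality, with an asymptotically sharp constant, between the Fisher information and the entropy of a sum of independent messages.

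## I. Introduction

Large models are often trained on data that remain on user devices. In each round, a server broadcasts the current model, a cohort of clients computes stochastic gradients, and the server updates the model with their average. Uploading these gradients is frequently the most expensive part of training.

Since only the average is needed, many systems add the messages before they reach the server. In over-the-air learning, all clients transmit at once and the wireless channel adds their waveforms [1]–[3]. In secure aggregation, a cryptographic protocol reveals only the sum of the messages modulo an integer [4]. In both cases, clients may encode their data as they like, but the server must learn from a sum.

The cost of this restriction has been known only approximately. Consider $K$ clients sharing a Gaussian multiple access channel (MAC) with total signal-to-noise ratio $S$. Jha [5] showed that every protocol for $d$-dimensional convex optimization is slowed down by a factor of order $\sqrt{d/\log(1+S)}$, and gave a digital scheme that matches this bound up to a factor logarithmic in $K$. Such a factor is familiar in practice: a sum of $K$ bits occupies about $\log K$ bits, so digital schemes reserve room for carries. However, the low-order bits of the sum are mostly sampling noise. It has remained open whether a better code can avoid paying for them.

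We show that no code can, and we determine the resulting rates. The contributions are as follows.

- We prove an information inequality for sums of $K$ independent, arbitrarily encoded messages. It improves the standard entropy bound on Fisher information by the harmonic number $1+\frac12+\dots+\frac1K$. Versions hold for every finite abelian group and for the Gaussian MAC.
- We derive lower bounds for mean estimation and for convex and strongly convex optimization. They allow different encoders at different clients, shared randomness, and adaptation across rounds. For convex optimization, they exceed the capacity-based bound by a factor of up to order $\sqrt{\log K}$.
- We give a matching protocol. Its decoder is exactly unbiased despite channel errors, so the leading term of the rate has no extra logarithmic factor.

Section II discusses earlier work and Section III defines the model. Section IV presents the lower bounds, and Section V the protocol. Section VI compares the rates with earlier bounds, and Section VII concludes. The theorems are proved in the appendices.

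## II. Related Work

The closest work concerns the limits of learning over Gaussian channels. Jha, Mayekar and Tyagi [6] proved a capacity-based lower bound for one client and almost attained it with amplitude-shift keying. The $K$-client problem was treated in [5]. Lee, Barnes and Özgür [7] studied statistical estimation over the same channel, and Barnes and Özgür [8] bounded Fisher information by mutual information for sub-Gaussian scores. These lower bounds depend on the channel through its capacity. We apply the inequality of [8] to partial sums of every size, which exploits the fact that the channel adds its inputs.

For separately received messages, optimization under bit constraints was characterized in [9]. Chen et al. [10] determined the communication cost of private mean estimation under secure aggregation up to logarithmic factors. In streaming, Braverman, Garg and Woodruff [11] showed that computing the majority of $K$ random bits takes $\Omega(\log K)$ bits of memory, with direct-sum extensions. That result is similar in spirit to our modular bound. It concerns computing a function of the inputs with finite memory, whereas we bound the Fisher information of a possibly real-valued output.

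Our proofs use several known tools. The comparison of a sum with its partial sums is the projection and variance-drop argument from the monotonicity of entropy in the central limit theorem [12], [13]. Entropy increments of random walks are read as mutual informations in [14]. We pass from Fisher information to risk by the van Trees argument [15]. The protocol combines Kashin representations [16], uncoded aggregation with a common scale factor [1]–[3], packing of several counters into one symbol [5], [17], transmission of differences from a reference [18], and majority-based confidence boosting [19].

## III. System Model

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $C,C_0,C_1$ denote absolute constants. We write $\asymp$ for equality up to absolute constant factors.

### A. Learning Model

An instance consists of a distribution of samples $\xi$ and differentiable losses $F(\cdot;\xi)$ on $\mathbb R^d$. The server minimizes

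$$f(x)=\mathbb E\,F(x;\xi)\qquad\text{over}\qquad\mathcal X=\{x:\|x\|\le R\}.$$

The parameters in the following assumptions are known.

**Assumption 1 (smoothness and convexity).** On $\mathcal X$, the function $f$ has an $L$-Lipschitz gradient and is $\mu$-strongly convex, where $L>0$ and $0\le\mu\le L$. The value $\mu=0$ gives the convex case.

**Assumption 2 (bounded noise).** For each $x\in\mathcal X$, we have $\mathbb E\nabla F(x;\xi)=\nabla f(x)$, and $\|\nabla F(x;\xi)-\nabla f(x)\|\le\sigma$ almost surely.

**Assumption 3 (initial gradient).** We have $\|\nabla f(0)\|\le B$, where $B\ge\sigma>0$.

### B. Aggregation Model

A protocol runs for $T$ rounds. Let $W$ be public randomness, let $Y_t$ be the server's observation in round $t$, and let $\Pi_t=(W,Y_1,\dots,Y_t)$.

In round $t$, client $i\in[K]$ receives a fresh independent sample $\xi_{t,i}$. It sends a message $X_{t,i}$ that may depend arbitrarily on the whole function $F(\cdot;\xi_{t,i})$, on $\Pi_{t-1}$, and on fresh private randomness. Thus the downlink is unrestricted, and an encoder acts on the sample of the current round only. This describes, for example, training with a new cohort in every round. The output $\hat x\in\mathcal X$ is a function of $\Pi_T$.

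We consider two channels.

*Gaussian aggregation.* Each round has $\ell$ channel uses. Messages lie in $\mathbb R^\ell$, and

$$Y_t=\sum_{i=1}^K X_{t,i}+Z_t,\qquad \frac1{T\ell}\sum_{t=1}^T\sum_{i=1}^K\mathbb E\|X_{t,i}\|^2\le S. \tag{1}$$

The noise vectors $Z_t\sim\mathcal N(0,I_\ell)$ are independent, and the power constraint must hold on every instance. Power $P$ per client corresponds to $S=KP$.

*Modular aggregation.* Messages lie in an abelian group of order $M\ge2$, and $Y_t=\sum_iX_{t,i}$.

The minimax risk is

$$\mathcal E=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \Big(\mathbb E f(\hat x)-\min_{\mathcal X}f\Big).$$

To state the results, define the *effective width* of a round by

$$k=\begin{cases}\ell\,\min\Big\{S,\ 1+\dfrac{\log(1+S)}{\log(K+1)}\Big\}&\text{(Gaussian)},\\[3mm] \dfrac{\log M}{\log(K+1)}&\text{(modular)}.\end{cases} \tag{2}$$

Also set

$$\omega=\max\Big\{1,\frac dk\Big\},\qquad \delta=\sigma\sqrt{\frac{\omega}{KT}},\qquad \varepsilon=\min\Big\{R\delta,\frac{\delta^2}{\mu}\Big\}, \tag{3}$$

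with $\delta^2/0=\infty$. Taking $\omega=1$ gives the classical rate for a server that sees all $KT$ samples. We will show that $\mathcal E\asymp\varepsilon$ for large $T$.

## IV. The Limits of Learning with Aggregation

We first bound the information in one round. We then apply the bound to mean estimation and to optimization.

### A. Information in a Sum

A centered random vector $s\in\mathbb R^d$ is *$\tau^2$-sub-Gaussian* if $\mathbb Ee^{\langle u,s\rangle}\le e^{\tau^2\|u\|^2/2}$ for all $u$. Write

$$\eta_K=\sum_{m=1}^K\frac1m\ \ge\ \log(K+1).$$

**Theorem 1.** *Let $(s_i,X_i)$, $i\in[K]$, be independent pairs, where each $s_i$ is centered and $\tau^2$-sub-Gaussian. For an observation $Y$, let*

$$J=\mathbb E\,\Big\|\mathbb E\Big[\sum_{i=1}^K s_i\,\Big|\,Y\Big]\Big\|^2 .$$

*(a) If the $X_i$ lie in a finite abelian group and $Y=\sum_iX_i$ has entropy $H(Y)$, then*

$$J\le\frac{2\tau^2K\,H(Y)}{\eta_K}. \tag{4}$$

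*(b) If $X_i\in\mathbb R^\ell$, $\sum_i\mathbb E\|X_i\|^2\le\ell S$, and $Y=\sum_iX_i+Z$ with independent $Z\sim\mathcal N(0,I_\ell)$, then*

$$J\le\tau^2K\ell\,\min\Big\{\log(1+S),\ \frac{\log K+\log(1+S)}{\eta_K}\Big\}. \tag{5}$$

*Proof.* See Appendix A. ∎

When $s_i$ is the score of the sample of client $i$, the quantity $J$ is the trace of the Fisher information in $Y$. The first term in (5), and (4) without its denominator, follow from [8]. The new ingredient is the division by $\eta_K$.

The reason for this factor is as follows. If the full sum is informative, then the sum over a random set of $m$ clients is at least as informative per client. Adding the $m$-th client must therefore raise the entropy of the partial sum by at least $J/(2\tau^2Km)$ on average. These increments accumulate over $m=1,\dots,K$.

**Remark 1 (Sharpness).** Let $s_i$ be uniform on $\{-1,1\}^d$, so that $\tau=1$, and let $X_i=s_i$ in $\mathbb Z_{2K+1}^d$. Then $J=Kd$ and $H(Y)=d(\frac12\log K+O(1))$. The ratio of the two sides of (4) tends to one as $K\to\infty$.

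### B. Mean Estimation

For $\theta\in[-\frac12,\frac12]^d$, let $P_\theta$ be the product distribution on $\{-1,1\}^d$ with mean $\theta$.

**Lemma 1.** *Suppose that $KT\ge\omega$, and let $\alpha=\frac12\sqrt{\omega/(KT)}$. Consider a protocol with samples from $P_\theta$ which, in the Gaussian case, satisfies (1) for every $\theta\in[-\alpha,\alpha]^d$. Every bounded estimator $\hat\theta(\Pi_T)$ satisfies*

$$\sup_{\theta\in[-\alpha,\alpha]^d}\mathbb E_\theta\|\hat\theta-\theta\|^2\ge\frac{d\alpha^2}{11}.$$

*Proof.* The score $s(\xi)=\nabla_\theta\log P_\theta(\xi)$ has independent centered coordinates $\xi_j/(1+\theta_j\xi_j)$. Each lies in an interval of length $2/(1-\theta_j^2)\le8/3$. By Hoeffding's lemma, the score is sub-Gaussian with $\tau^2=2$. Put

$$s^{(t)}=\sum_i s(\xi_{t,i}),\qquad \zeta_t=\mathbb E_\theta[s^{(t)}\mid\Pi_t],\qquad \zeta=\sum_t\zeta_t .$$

Given $\Pi_t$, later observations are independent of the samples of round $t$. Hence $\zeta=\mathbb E_\theta[\sum_ts^{(t)}\mid\Pi_T]$. Moreover, $\mathbb E_\theta[\zeta_t\mid\Pi_{t-1}]=0$, so $\mathbb E_\theta\zeta=0$ and $\mathbb E_\theta\|\zeta\|^2=\sum_t\mathbb E_\theta\|\zeta_t\|^2$.

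Given $\Pi_{t-1}$, the pairs $(s(\xi_{t,i}),X_{t,i})$ are independent and the samples still have law $P_\theta$. Theorem 1 therefore applies conditionally. In the modular case, it gives $\mathbb E_\theta\|\zeta_t\|^2\le4Kk$.

In the Gaussian case, write $k(S)$ for the function in (2), and let

$$S_t=\frac1\ell\sum_i\mathbb E_\theta[\|X_{t,i}\|^2\mid\Pi_{t-1}].$$

Theorem 1 gives $\mathbb E_\theta\|\zeta_t\|^2\le2K\,\mathbb E_\theta k(S_t)$. The function $k(\cdot)$ is concave and nondecreasing, so (1) and Jensen's inequality give $\sum_t\mathbb E_\theta k(S_t)\le Tk(S)$.

In both cases we also have $\mathbb E_\theta\|\zeta_t\|^2\le\mathbb E_\theta\|s^{(t)}\|^2\le2Kd$. Thus

$$\mathbb E_\theta\|\zeta\|^2\le4KT\min\{d,k\}=d/\alpha^2. \tag{6}$$

Now draw $\theta$ from the density $\varphi(\theta)=\prod_j\alpha^{-1}\cos^2(\pi\theta_j/(2\alpha))$ on $[-\alpha,\alpha]^d$. This density vanishes on the boundary, and $\mathbb E\|\nabla\log\varphi\|^2=\pi^2d/\alpha^2$.

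The samples take finitely many values, and the law of $\hat\theta$ given the samples does not depend on $\theta$. Hence $g(\theta)=\mathbb E_\theta\hat\theta$ is a polynomial map, and

$$\operatorname{div}g(\theta)=\mathbb E_\theta\Big\langle\hat\theta,\sum_ts^{(t)}\Big\rangle=\mathbb E_\theta\langle\hat\theta-\theta,\zeta\rangle .$$

Integration by parts yields

$$\mathbb E\langle\hat\theta-\theta,\ \zeta+\nabla\log\varphi\rangle=\int\varphi\operatorname{div}g-\int\varphi\,(\operatorname{div}g-d)=d .$$

Since $\mathbb E_\theta\zeta=0$, inequality (6) gives $\mathbb E\|\zeta+\nabla\log\varphi\|^2\le(1+\pi^2)d/\alpha^2$. The lemma follows from the Cauchy–Schwarz inequality and $1+\pi^2<11$. ∎

### C. Convex and Strongly Convex Cases

**Theorem 2.** *Adopt Assumptions 1–3, and suppose that $\delta\le\min\{\sigma,4LR\}$. For Gaussian aggregation, and for modular aggregation in any abelian group of order $M$,*

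$$\mathcal E\ge\varepsilon/352 .$$

*Proof.* See Appendix B. ∎

The encoders are arbitrary, so Theorem 2 covers client selection, power control, sketching, lattice codes, and any number of local steps on the current sample. It also covers randomness shared only among the clients, since that randomness can be added to $W$.

## V. An Order-Optimal Protocol

In this section, the channel is either Gaussian, with any $\ell\ge1$ and $S>0$, or modular over $\mathbb Z_M$ with $M\ge K+1$.

### A. Unbiased Aggregation

The basic step estimates the mean of a bounded vector of which every client holds an independent copy.

**Theorem 3.** *Suppose that in each round every client holds a fresh independent copy of a random vector $v\in\mathbb R^d$ with $\|v\|\le G$, where $G$ is known. There is a procedure $\mathrm{Mean}(v,G)$ that uses $n_0\le C_1\omega$ rounds and returns $\hat v$ with*

$$\mathbb E\hat v=\mathbb Ev,\qquad\mathbb E\|\hat v-\mathbb Ev\|^2\le G^2/K .$$

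*The number $n_0$ depends only on $d$, $K$ and the channel. In the Gaussian case, the square of every transmitted symbol is at most $S/K$.*

*Proof.* See Appendix C. ∎

Each client turns its vector into $2d$ random bits, and the channel counts the ones in each position. At low and moderate $S$, each channel use carries one count. At high $S$, several counts share a symbol. A public random multiplier then makes decoding errors uniform, so their bias can be subtracted exactly. As a result, the probability of a decoding error need not decrease with $T$.

### B. Optimization from Aggregated Gradients

Gradients on $\mathcal X$ can have norm as large as $\Gamma=B+LR$, which may greatly exceed $\sigma$. The server therefore first finds a reference vector within $\sigma$ of the gradient, and the clients encode their differences from it. Let

$$\Lambda=\log\frac{eKT\Gamma}{\sigma},\qquad T_0=\lceil 20000\,C_1\omega\Lambda^2\rceil,\qquad n=\Big\lfloor\frac{T}{2T_0}\Big\rfloor .$$

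For a reference $u$ and a bound $G$, let $v(x,u,G)$ be the projection of $\nabla F(x;\xi)-u$ onto the centered ball of radius $G$.

**Algorithm 1.** The server runs $n$ steps of accelerated stochastic approximation [20], [21]. It answers each gradient query $x\in\mathcal X$ as follows.

1. Set $u=0$.
2. For $j=0,\dots,\lceil\log_2(\Gamma/\sigma)\rceil-1$, let $\Gamma_j=2^{-j}\Gamma$ and perform the following stage.
   - Form $\lceil16\Lambda\rceil$ estimates, each the average of $576$ runs of $\mathrm{Mean}(v(x,u,2\Gamma_j),2\Gamma_j)$.
   - Choose an estimate that lies within $\Gamma_j/3$ of more than half of the estimates, and add it to $u$. If none exists, leave $u$ unchanged.
3. Return $u$ plus the average of $\lfloor T_0/n_0\rfloor$ runs of $\mathrm{Mean}(v(x,u,2\sigma),2\sigma)$.

**Theorem 4.** *Adopt Assumptions 1–3, and suppose that $T\ge2T_0$. Algorithm 1 uses at most $T$ rounds, meets the channel constraints, and achieves*

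$$\mathbb Ef(\hat x)-\min_{\mathcal X}f\le C\Big(\varepsilon+\frac{LR^2\omega^2\Lambda^4}{T^2}\Big). \tag{7}$$

*Proof.* See Appendix D. ∎

Combining the two bounds gives the minimax rates.

**Proposition 1.** *Under Assumptions 1–3, for all sufficiently large $T$,*

$$\mathcal E\asymp R\sigma\sqrt{\frac{\omega}{KT}}\quad\text{if }\mu=0,\qquad\qquad \mathcal E\asymp\frac{\sigma^2\omega}{\mu KT}\quad\text{if }\mu>0 .$$

*Proof.* As $T$ grows, $\delta\to0$ and $T_0=O(\log^2T)$, so Theorems 2 and 4 both apply. The second term in (7) is $o(1/T)$, and is eventually smaller than $\varepsilon$. If $\mu>0$, then $\varepsilon=\delta^2/\mu$ once $\delta\le\mu R$. ∎

The convex rate does not depend on smoothness.

**Proposition 2.** *Replace Assumptions 1–3 by the condition that every $F(\cdot;\xi)$ is convex and $\sigma$-Lipschitz on $\mathbb R^d$, not necessarily differentiable. Then $\mathcal E\asymp R\delta$ for all sufficiently large $T$.*

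*Proof.* For the lower bound, take the losses of Appendix B with $\mu=0$, and continue their quadratic term linearly in $\|x\|$ outside $\mathcal X$. They are convex, with Lipschitz constant at most $\delta/4+\sigma/2\le\sigma$.

For the upper bound, replace $F(x;\xi)$ by $\mathbb E_gF(x+rg;\xi)$, where $g\sim\mathcal N(0,I_d)$ and $r=R\delta/(\sigma\sqrt d)$. This standard smoothing preserves convexity and the Lipschitz constant, and changes values by at most $\sigma r\sqrt d=R\delta$. The new Hessian is $r^{-1}\mathbb E_g[\nabla F(x+rg;\xi)g^\top]$, which has operator norm at most $\sigma/r$. Apply Theorem 4 with noise bound $2\sigma$, $B=2\sigma$ and $L=\sigma/r$. The second term in (7) is $O(T^{-3/2}\log^4T)=o(R\delta)$. ∎

**Remark 2 (Optimality).** The lower bound allows an average power constraint and access to the whole sampled loss. Algorithm 1 meets a peak power constraint and uses one gradient per sample. Neither difference changes the order of the rate.

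**Remark 3 (Implementation).** Besides the query point, the server broadcasts the reference $u$. If stochastic gradients have norm $O(\sigma)$, it can skip Step 2 and run Step 3 with $u=0$ and $G=O(\sigma)$.

## VI. Comparison and Analysis

The factor $\omega$ is the multiplicative increase in the number of rounds caused by the channel. The table compares it with the value given by capacity-based lower bounds. It takes $K\ge2$ and, in the Gaussian case, $\ell=1$. Entries are stated up to constants and should be replaced by $1$ when smaller than $1$.

| Channel | Capacity-based lower bound | Minimax value of $\omega$ |
|---|---|---|
| Gaussian, $S\le1$ | $d/S$ | $d/S$ |
| Gaussian, $1\le S\le K$ | $d/\log(1+S)$ | $d$ |
| Gaussian, $S\ge K$ | $d/\log S$ | $d\log K/\log S$ |
| Modular, $b\ge\log_2(K+1)$ bits | $d/b$ | $d\log K/b$ |

### A. Gaussian Aggregation

If $S\le(K+1)^c$, then $k\le(c+2)\,\ell\min\{S,1\}$. The uncoded scheme in Case 2 of Appendix C achieves width of order $\ell\min\{S,1\}$ at every $S$. It is therefore order-optimal among all protocols for every fixed $c$. In particular, at fixed power per client, the sum capacity grows like $\log K$ while the effective width of a channel use stays bounded. To save a large factor $r$ in bandwidth over uncoded aggregation, one needs $S=K^{\Omega(r)}$.

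If only the total number $N=T\ell$ of channel uses is fixed, then (3) is minimized at $\ell=1$. For large $N$, the convex minimax risk is then of order

$$\frac{R\sigma}{\sqrt{KN}}\ \sqrt{\frac{d}{\min\big\{d,\ S,\ 1+\frac{\log(1+S)}{\log(K+1)}\big\}}}\,.$$

This determines the slowdown studied in [5], and shows that the logarithmic dependence on $K$ at high $S$ is necessary.

### B. Modular Aggregation

A server that receives the messages separately attains the unconstrained rate with the $2d$ bits per client used in Appendix C. A server that receives only their sum needs $\Omega(d\log K)$ bits per client in every round, whichever abelian group is used. This cost does not come from describing the final answer, which would be paid only once. The hard instances already confine the mean to a small known cube, and the cost persists as $T\to\infty$.

## VII. Conclusion

We have determined, up to absolute constants and for sufficiently many rounds, the minimax rates of convex and strongly convex optimization from aggregated messages. A sum of independent messages needs about $\frac12\log K$ nats of entropy for each coordinate that it conveys at full statistical efficiency. This makes the room reserved for carries unavoidable, and makes uncoded wireless aggregation order-optimal at all polynomial signal-to-noise ratios.

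The results concern encoders that use each sample in one round, without feedback inside that round. The upper bound also assumes bounded gradient noise and, in the modular case, $M\ge K+1$. We make no claim of tightness outside these conditions.

## Appendix A: Proof of Theorem 1

**Step 1: conditional means and mutual information.** We recall the inequality of [8]. If $s$ is centered and $\tau^2$-sub-Gaussian, then for any observation $V$,

$$\mathbb E\|\mathbb E[s\mid V]\|^2\le2\tau^2I(s;V). \tag{8}$$

Indeed, let $\bar s=\mathbb E[s\mid V]$. The Donsker–Varadhan inequality gives

$$\langle u,\bar s\rangle\le D_{\mathrm{KL}}(P_{s|V}\,\|\,P_s)+\tau^2\|u\|^2/2$$

for every $u$. Take $u=\bar s/\tau^2$ and average over $V$.

**Step 2: partial sums.** In case (a), put $\tilde X_i=X_i$. In case (b), realize $Z$ as the sum of independent vectors $Z^{(i)}\sim\mathcal N(0,I_\ell/K)$, and put $\tilde X_i=X_i+Z^{(i)}$. In both cases, the pairs $(s_i,\tilde X_i)$ are independent and $Y=\sum_i\tilde X_i$.

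For $A\subseteq[K]$, define

$$Y_A=\sum_{i\in A}\tilde X_i,\qquad s_A=\sum_{i\in A}s_i,\qquad \rho_A=\mathbb E[s_A\mid Y_A].$$

For nonempty $A$, let $h(A)$ be the entropy of $Y_A$ in case (a), and its differential entropy in case (b). Set $h(\varnothing)=0$ in case (a). In case (b), set

$$h(\varnothing)=\frac\ell2\log\frac{2\pi e}{K},$$

which is the differential entropy of $Z^{(1)}$. All these differential entropies are finite, since each variable has a finite second moment and an independent Gaussian summand.

For every $i\in A$,

$$I(s_i;Y_A)\le h(A)-h(A\setminus\{i\}). \tag{9}$$

To see this, use the Markov chain $s_i\to\tilde X_i\to Y_A$. In case (a), and in case (b) with $|A|\ge2$, independence gives $I(\tilde X_i;Y_A)=h(A)-h(A\setminus\{i\})$. In case (b) with $A=\{i\}$, use instead

$$I(s_i;Y_A)\le I(X_i;X_i+Z^{(i)})=h(\{i\})-h(\varnothing).$$

**Step 3: comparison with a random subset.** Fix $m\in[K]$, and write $\operatorname{avg}_A$ for the average over sets of size $m$. Following the method of [12], [13], we show that

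$$J\le\frac Km\operatorname{avg}_A\mathbb E\|\rho_A\|^2. \tag{10}$$

The pair $(s_A,Y_A)$ is independent of $Y_{A^c}$, and $Y=Y_A+Y_{A^c}$. Hence

$$\mathbb E[s_A\mid Y]=\mathbb E\big[\mathbb E[s_A\mid Y_A,Y_{A^c}]\,\big|\,Y\big]=\mathbb E[\rho_A\mid Y].$$

Since $\sum_is_i=(K/m)\operatorname{avg}_As_A$, Jensen's inequality gives

$$J\le\frac{K^2}{m^2}\,\mathbb E\|\operatorname{avg}_A\rho_A\|^2. \tag{11}$$

Each $\rho_A$ is a centered function of the independent variables $(\tilde X_i)_{i\in A}$. Write its Hoeffding decomposition as $\rho_A=\sum_{\varnothing\ne D\subseteq A}\rho_{A,D}$, and set $\rho_{A,D}=0$ for $D\not\subseteq A$. Components with different index sets $D$ are orthogonal, also when they come from different sets $A$.

A fixed nonempty $D$ is contained in at most a fraction $m/K$ of the sets $A$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\mathbb E\|\operatorname{avg}_A\rho_A\|^2&=\sum_{D\neq\varnothing}\mathbb E\|\operatorname{avg}_A\rho_{A,D}\|^2\\&\le\frac mK\sum_{D\ne\varnothing}\operatorname{avg}_A\mathbb E\|\rho_{A,D}\|^2=\frac mK\operatorname{avg}_A\mathbb E\|\rho_A\|^2 .\end{aligned}$$

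Together with (11), this proves (10).

**Step 4: summing over subset sizes.** We have $\rho_A=\sum_{i\in A}\mathbb E[s_i\mid Y_A]$. The Cauchy–Schwarz inequality, (8) and (9) give

$$\mathbb E\|\rho_A\|^2\le m\sum_{i\in A}\mathbb E\|\mathbb E[s_i\mid Y_A]\|^2\le2\tau^2m\sum_{i\in A}\big(h(A)-h(A\setminus\{i\})\big).$$

Let $h_m$ be the average of $h(A)$ over sets of size $m$. Removing a uniform element from a uniform set of size $m$ leaves a uniform set of size $m-1$. Therefore

$$\operatorname{avg}_A\mathbb E\|\rho_A\|^2\le2\tau^2m^2(h_m-h_{m-1}).$$

By (10), $J/m\le2\tau^2K(h_m-h_{m-1})$. Summing over $m=1,\dots,K$ gives

$$\eta_KJ\le2\tau^2K(h_K-h_0). \tag{12}$$

In case (a), $h_K-h_0=H(Y)$, which proves (4).

In case (b), independence gives $\operatorname{tr}\operatorname{Cov}(Y)\le\ell(1+S)$, so $h_K\le\frac\ell2\log(2\pi e(1+S))$. Thus $h_K-h_0\le\frac\ell2\log(K(1+S))$, and (12) gives the second term in (5).

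For the first term, apply (8) to the $K\tau^2$-sub-Gaussian vector $\sum_is_i$, and use

$$I\Big(\sum_is_i;Y\Big)\le h_K-\frac\ell2\log(2\pi e)\le\frac\ell2\log(1+S).\qquad∎$$

## Appendix B: Proof of Theorem 2

The condition $\delta\le\sigma$ means that $KT\ge\omega$, so Lemma 1 applies with $\alpha=\delta/(2\sigma)$. Let $\nu=\max\{\mu,\delta/(4R)\}$, which is at most $L$. For $\xi\sim P_\theta$ with $\theta\in[-\alpha,\alpha]^d$, define

$$F(x;\xi)=\frac\nu2\|x\|^2-\frac{\sigma}{2\sqrt d}\langle x,\xi\rangle .$$

Assumption 1 holds because $\mu\le\nu\le L$. The gradient noise has norm $\sigma\|\xi-\theta\|/(2\sqrt d)\le\sigma$, and $\|\nabla f(0)\|\le\sigma\alpha/2\le B$. Hence Assumptions 2 and 3 hold as well.

The minimizer is $x^*=\sigma\theta/(2\nu\sqrt d)$. It lies in $\mathcal X$ because $\|x^*\|\le\delta/(4\nu)\le R$.

Given the output $\hat x$ of any protocol, define the bounded estimator $\hat\theta=2\nu\sqrt d\,\hat x/\sigma$. Then

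$$f(\hat x)-f(x^*)=\frac\nu2\|\hat x-x^*\|^2=\frac{\sigma^2}{8\nu d}\|\hat\theta-\theta\|^2 .$$

Lemma 1 now gives

$$\mathcal E\ge\frac{\sigma^2\alpha^2}{88\nu}=\frac{\delta^2}{352\nu}=\frac1{352}\min\Big\{\frac{\delta^2}\mu,\ 4R\delta\Big\}\ge\frac{\varepsilon}{352}.\qquad∎$$

## Appendix C: Proof of Theorem 3

We use Kashin's theorem in the following form [16].

**Fact 1.** *There is an absolute constant $C_0$ with the following property. For every $d$, there is a matrix $U\in\mathbb R^{d\times2d}$ with $UU^\top=I_d$ such that every $v\in\mathbb R^d$ equals $Ua$ for some $a$ with $\|a\|_\infty\le C_0\|v\|/\sqrt d$.*

Let $\lambda=C_0G/\sqrt d$. A client holding $v$ takes the vector $a\in[-\lambda,\lambda]^{2d}$ of least Euclidean norm with $Ua=v$. It draws bits $q_j\in\{0,1\}$ with conditional means $(1+a_j/\lambda)/2$. Put $\beta_j=\mathbb Eq_j$, so that

$$\mathbb Ev=\lambda U(2\beta-\mathbf 1).$$

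It suffices to obtain, in at most $49\omega$ rounds, unbiased estimates $\hat\beta_j$ of all the $\beta_j$, each with variance at most $2/K$. Indeed, $\lambda U(2\hat\beta-\mathbf 1)$ is then unbiased for $\mathbb Ev$. Since $U$ has operator norm one, its mean squared error is at most

$$4\lambda^2\cdot2d\cdot\frac2K=\frac{16C_0^2G^2}{K}.$$

Averaging $\lceil16C_0^2\rceil$ independent repetitions proves the theorem.

Let $Q=K+1$. In any round, write $q_{ij}$ for bit $j$ of client $i$, and let $N_j=\sum_iq_{ij}$. Then $N_j/K$ has mean $\beta_j$ and variance at most $1/(4K)$.

**Case 1: modular aggregation.** Let $r=\lfloor k\rfloor$. Then $r\ge1$, $r\ge k/2$ and $Q^r\le M$. Each round handles up to $r$ positions, relabeled $0,\dots,r-1$. Client $i$ sends

$$w_i=\sum_{j=0}^{r-1}q_{ij}Q^j. \tag{13}$$

The sum $w=\sum_iw_i$ is smaller than $Q^r$, and its base-$Q$ digits are the counts $N_j$. The server sets $\hat\beta_j=N_j/K$. This takes $\lceil2d/r\rceil\le5\omega$ rounds.

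**Case 2: Gaussian aggregation with $S<Q^{10}$.** Here $1+S\le Q^{11}$, so $k\le12\,\ell\min\{S,1\}$. Assign $\lceil1/S\rceil$ channel uses to each position $j$. In each of them, client $i$ sends $\sqrt{S/K}\,q_{ij}$. The output divided by $\sqrt{SK}$ equals $N_j/K$ plus independent centered noise of variance $1/(SK)$.

Let $\hat\beta_j$ be the average of these normalized outputs. It is unbiased. The averaged channel noise has variance at most $1/K$. The average of the terms $N_j/K$ has variance at most $1/(4K)$, whether or not they come from the same round. The number of rounds is

$$\Big\lceil\frac{2d\lceil1/S\rceil}{\ell}\Big\rceil\le1+\frac{4d}{\ell\min\{S,1\}}\le49\omega .$$

**Case 3: Gaussian aggregation with $S\ge Q^{10}$.** Let $r=\lfloor\log S/(10\log Q)\rfloor\ge1$. By Bertrand's postulate, there is a prime $p$ with $Q^r<p<2Q^r$. Each channel use handles up to $r$ positions.

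For each use, draw a fresh public multiplier $c$ uniformly from $\{1,\dots,p-1\}$. With $w_i$ as in (13), client $i$ sends

$$4\sqrt K\,\big(cw_i\bmod p\big).$$

The square of this symbol is at most $S/K$, because

$$16K^2p^2\le64K^2Q^{2r}\le Q^{2r+8}\le Q^{10r}\le S .$$

The server divides the output by $4\sqrt K$, rounds to the nearest integer, and multiplies by $c^{-1}$ modulo $p$. It obtains

$$\hat w=w+c^{-1}\Delta\pmod p,$$

where $w=\sum_iw_i<p$ and $\Delta$ is the integer nearest to $Z/(4\sqrt K)$, with $Z\sim\mathcal N(0,1)$.

The number $p_e=\Pr(\Delta\not\equiv0\bmod p)$ is known to the server. By Chebyshev's inequality, $p_e\le\Pr(|Z|\ge2\sqrt K)\le1/(4K)$.

The variables $w$, $c$ and $\Delta$ are independent. Given $\Delta\not\equiv0$, the residue $c^{-1}\Delta$ is uniform over the nonzero residues. Conditionally on $w$, the law of $\hat w$ is therefore a mixture. It equals $w$ with weight $1-\gamma$ and is uniform on $\mathbb Z_p$ with weight

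$$\gamma=\frac{p_e\,p}{p-1}\le\frac12 .$$

For $z\in\{0,\dots,p-1\}$, let $\psi_j(z)\in[0,1]$ be digit $j$ of $z$ in base $Q$, divided by $K$. Let $\bar\psi_j$ be its average over all $z$, and set

$$\hat\beta_j=\frac{\psi_j(\hat w)-\gamma\bar\psi_j}{1-\gamma}.$$

Then $\mathbb E[\hat\beta_j\mid w]=\psi_j(w)=N_j/K$. Since $\hat w\ne w$ with probability $p_e$,

$$\operatorname{Var}(\hat\beta_j\mid w)\le\frac{p_e}{(1-\gamma)^2}\le\frac1K.$$

So $\hat\beta_j$ is unbiased, with variance at most $2/K$. Finally,

$$\frac k\ell\le2+\frac{\log S}{\log Q}\le\frac65\cdot\frac{\log S}{\log Q}\le24r ,$$

so the number of rounds is at most $\lceil2d/(\ell r)\rceil\le49\omega$. ∎

## Appendix D: Proof of Theorem 4

We use the following guarantee for accelerated stochastic approximation. The convex case is from [20] and the strongly convex case from [21].

**Fact 2.** *Let $f$ satisfy Assumption 1. Suppose that each gradient query in $\mathcal X$ receives an answer that, conditionally on the past, is unbiased and has mean squared error at most $V$. With step sizes chosen from $L,\mu,R,V$ and $n$, the method makes $n$ queries and returns $\hat x\in\mathcal X$ with*

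$$\mathbb Ef(\hat x)-\min_{\mathcal X}f\le C\Big(\frac{LR^2}{n^2}+\min\Big\{R\sqrt{\frac Vn},\ \frac V{\mu n}\Big\}\Big).$$

**Resources.** Step 2 of Algorithm 1 has at most $2\Lambda$ stages. Each stage uses at most $17\Lambda\cdot576\cdot C_1\omega$ rounds, so Step 2 uses at most $T_0$ rounds. Step 3 also uses at most $T_0$ rounds. The total is at most $2nT_0\le T$. The projection in $v(x,u,G)$ ensures that the norm bound of Theorem 3, and hence the channel constraint, always holds.

**Accuracy of the reference.** Initially, $\|\nabla f(x)-u\|\le\Gamma$. Suppose that $\|\nabla f(x)-u\|\le\Gamma_j$ at the start of stage $j$. Since $\Gamma_j>\sigma$, Assumption 2 gives $\|\nabla F(x;\xi)-u\|\le2\Gamma_j$, so the projection has no effect.

By Theorem 3, each estimate in this stage has mean $\nabla f(x)-u$ and mean squared error at most $\Gamma_j^2/144$. By Markov's inequality, it lies within $\Gamma_j/6$ of its mean with probability at least $3/4$. The estimates are conditionally independent. By Hoeffding's inequality, more than half of them are this accurate, except with probability at most

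$$e^{-\lceil16\Lambda\rceil/8}\le e^{-2\Lambda}.$$

In that event, every accurate estimate qualifies for selection. Every qualifying estimate is within $\Gamma_j/3$ of an accurate one, because two majorities intersect. The updated reference thus has error at most $\Gamma_j/3+\Gamma_j/6=\Gamma_{j+1}$.

After the last stage, the error is at most $\sigma$. The whole algorithm has at most $T$ stages. Hence, except with probability $Te^{-2\Lambda}$, every execution of Step 2 ends with

$$\|\nabla f(x)-u\|\le\sigma. \tag{14}$$

**Optimization error.** For the analysis, consider a modified run in which a query is answered by the exact gradient whenever (14) fails.

When (14) holds, the projection in Step 3 has no effect. By Theorem 3, the answer is then conditionally unbiased, with mean squared error at most

$$\frac{4\sigma^2}{K\lfloor T_0/n_0\rfloor}\le V:=\frac{8C_1\sigma^2\omega}{KT_0}.$$

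Fact 2 therefore applies to the modified run. Since $n\ge T/(4T_0)$, we have $V/n\le32C_1\delta^2$. The expected excess loss of the modified run is at most

$$C\Big(\varepsilon+\frac{LR^2T_0^2}{T^2}\Big). \tag{15}$$

The actual and modified runs agree unless (14) fails at some query. Since $f$ is $\Gamma$-Lipschitz on $\mathcal X$, the excess loss never exceeds $2R\Gamma$. Their expected losses therefore differ by at most

$$2R\Gamma\,Te^{-2\Lambda}\le\frac{2R\sigma^2}{\Gamma KT}\le2\varepsilon .$$

The last inequality uses $\delta\ge\sigma/\sqrt{KT}$, $\sigma\le\Gamma$ and $\mu R\le\Gamma$. Adding this to (15) and substituting the value of $T_0$ proves (7). ∎
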